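# A Short Proof of the Linear Convergence of Policy Gradient under Hadamard Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen and Wei proved that exact tabular policy gradient under the Hadamard parameterization converges linearly after an initial phase whose length they bound. We give a short proof of their theorem, with their constants and for their whole range of step sizes. The proof tracks the probability of the optimal actions at one state where the value error is largest. That this probability cannot exceed one gives a single inequality, which yields both global convergence and an $O(1/k)$ rate. A standard local estimate then gives the linear rate. The resulting bounds are also sharper: the length of the initial phase depends on $\log(1/\lambda)$ instead of $1/\lambda$, where $\lambda$ is the least probability of the optimal actions along the trajectory.

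## 1 Introduction

Policy gradient (PG) methods solve reinforcement learning problems by gradient ascent over a parameterized family of policies. We work with a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with finite state and action sets, transition kernel $P$, expected reward $r(s,a)$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. The values of a policy $\pi$ are

$$
V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\pi\Big],\qquad
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').
$$

The objective is to maximize $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$. The Hadamard parameterization sets $\pi_\theta(a|s)=\theta_{s,a}^2$, where each $\theta_s$ is a unit vector. *Hadamard PG* is Riemannian gradient ascent on the resulting product of spheres.

### 1.1 Motivation

The main theorem of Liu, Chen and Wei [7, Theorem 2.3] states that Hadamard PG with a constant step size satisfies

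$$
V^*(\mu)-V^k(\mu)\le(1-\gamma)^{-2}(1-\rho)^{k-k_0},
$$

with formulas for $\rho$ and $k_0$. Their proof has a local part, which determines $\rho$, and a global part, which shows that the local regime begins by time $k_0$.

The local part is long in [7], but it can be shortened by treating each non-optimal action separately, as is done for related updates in [4, 5, 6]. The global part consists of three arguments:

1. a lower bound on the one-step improvement by the variance of the advantage;
2. an analysis of the limits of the action values and advantages, which gives convergence and is needed for $k_0<\infty$;
3. a comparison with an auxiliary optimal policy built from each iterate, which gives a quadratic recursion for the error.

For natural policy gradient (NPG), the global part is a short telescoping sum [1]. That sum does not carry over directly, because the effective step size of Hadamard PG varies with both the state and the iteration. Our aim is a short argument that is insensitive to this variation.

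### 1.2 Main contributions and related work

We replace the three arguments above by one observation. An action gains probability at an exponential rate when its current action value exceeds the *next* state value. Write $\varepsilon_j=\|V^*-V^j\|_\infty$ and take a state with the largest error at time $n$. At each time $j<n$, every optimal action at that state has an excess of at least $\varepsilon_n-\gamma\varepsilon_j$. Since probabilities are at most one, these excesses have a bounded sum over any final stretch on which they are nonnegative (Lemma 3.3). Convergence and the sublinear rate each follow in a few lines.

Beyond basic properties of value functions, the only outside result used is the performance difference lemma. The conclusions imply Theorems 2.1–2.3 of [7] and improve their constants, as Table 1 shows.

**Table 1.** Comparison with [7], in the notation of Sections 1.3 and 2.

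| | [7] | This paper |
|---|---|---|
| Error measure | average under $\mu$ | maximum over states |
| Constant in the $O(1/k)$ rate | $\dfrac{4+\kappa^2}{2\kappa\tilde\mu^2(1-\gamma)^4\lambda}$ | $\dfrac{2}{(1-\gamma)^2}+\dfrac{4\log(1/\lambda)}{\kappa\tilde\mu(1-\gamma)^4}$ |
| Linear factor | $1-\frac3{16}\kappa^2(1-\delta)(1-\gamma)^2\tilde\mu\Delta$ | $1-\frac38\kappa(1-\gamma)^2\tilde\mu\Delta$ |
| Initial phase | $k_0$ | $k_1\le\tilde\mu^2k_0$ |

**Convergence of PG.** Mei et al. [9] proved an $O(1/k)$ rate for escort policies, which include the normalized Hadamard parameterization. Liu, Li and Wei [8] developed the method of one-step improvement bounds into a general framework. The closest later work is the $\phi$-update of Li, Liu and Wei [5], a common generalization of Hadamard PG and softmax NPG. They establish convergence of values and policies, an exact asymptotic rate, and global linear convergence. Our contribution concerns the initial phase. We are not aware of an earlier version of Lemma 3.3, or of the logarithmic dependence on $1/\lambda$ for Hadamard PG.

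**Convergence of softmax NPG and mirror descent.** The two-phase scheme, in which an $O(1/k)$ rate is followed by geometric decay of each non-optimal action, is due to Khodadadian et al. [4]. Li and Wei [6] carry out a related local analysis for policy mirror descent. Lemma 3.4 and inequality (3.1) follow this scheme, and we claim no novelty for them.

Our bound on the normalizing constant by the value increment is an analogue of the NPG improvement lemma of Agarwal et al. [1]. The growth of an action with persistently positive advantage is used qualitatively in [1, 7]. Obtaining a contraction factor $\gamma$ from a block of small steps is familiar from asynchronous dynamic programming [2].

### 1.3 More notations and organization

**Advantages and visitation probabilities.** The advantage $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$ has mean zero under $\pi(\cdot|s)$. For a distribution $\nu$ on $\mathcal S$, let

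$$
d^\pi_\nu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid s_0\sim\nu,\pi).
$$

This is a probability distribution, and the term $t=0$ shows that

$$
(1-\gamma)\nu(s)\le d^\pi_\nu(s)\le1. \tag{1.1}
$$

**Optimal values and actions.** Let $\pi^*$ be an optimal policy, with values $V^*$ and $Q^*$. Thus $V^*\ge V^\pi$ for all $\pi$, and $V^*(s)=\max_aQ^*(s,a)$. Set

$$
\mathcal A_s^*=\{a:Q^*(s,a)=V^*(s)\},\qquad
\Delta=\min_{s,\ a\notin\mathcal A_s^*}\big(V^*(s)-Q^*(s,a)\big).
$$

**Quantities along the trajectory.** A superscript $k$ refers to the $k$-th policy $\pi^k$. Define

$$
\varepsilon_k=\max_s\big(V^*(s)-V^k(s)\big),\qquad
b_s^k=\sum_{a\notin\mathcal A_s^*}\pi^k(a|s),\qquad
\lambda_k=\min_s(1-b_s^k),\qquad
\lambda=\inf_{k\ge0}\lambda_k .
$$

The definition of $Q^\pi$ gives

$$
Q^*(s,a)-\gamma\varepsilon_k\le Q^k(s,a)\le Q^*(s,a). \tag{1.2}
$$

Section 2 states the algorithm and the theorems. Section 3 derives the theorems from three short lemmas, which are proved in Section 4. Section 5 discusses the scope of the argument.

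## 2 Main results

### 2.1 Algorithm

The Riemannian gradient of $V^{\pi_\theta}(\mu)$ has entries $\frac{2}{1-\gamma}\theta_{s,a}d_\mu^{\pi_\theta}(s)A^{\pi_\theta}(s,a)$. Hadamard PG takes a step of size $\eta$ in this direction and rescales each $\theta_s$ to unit length. In terms of policies, the iteration [7, Algorithm 1] is

$$
\pi^{k+1}(a|s)=\pi^k(a|s)\Big(\frac{w_a}{N}\Big)^2, \tag{2.1}
$$

where

$$
\alpha=\frac{2\eta\,d_\mu^k(s)}{1-\gamma},\qquad
w_a=1+\alpha A^k(s,a),\qquad
N=\Big(\sum_a\pi^k(a|s)w_a^2\Big)^{1/2}.
$$

We suppress the dependence of $\alpha$, $w_a$ and $N$ on $k$ and $s$.

### 2.2 Theoretical results

The following hypotheses are those of [7]. They are in force throughout.

**Assumption 2.1.** The rewards lie in $[0,1]$, and $\tilde\mu:=\min_s\mu(s)>0$. Some state has a non-optimal action, so that $\Delta$ is defined and positive.

**Assumption 2.2.** The step size is $\eta=\kappa(1-\gamma)^2/4$ with $\kappa\in(0,2)$, and $\pi^0(a|s)>0$ for all $s,a$.

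Put

$$
h=2\eta\tilde\mu=\tfrac12\kappa(1-\gamma)^2\tilde\mu .
$$

All values lie in $[0,\frac1{1-\gamma}]$, so $|A^k(s,a)|$ and $\Delta$ are at most $\frac1{1-\gamma}$. Together with (1.1), this gives

$$
0<h\le\alpha<1-\gamma,\qquad 0<w_a<2,\qquad h\Delta<1. \tag{2.2}
$$

**Theorem 2.1 (Global Convergence).** The errors $\varepsilon_k$ decrease to $0$, and $\lambda>0$.

**Theorem 2.2 (Sublinear Convergence).** For all $k\ge0$,

$$
\varepsilon_k\le\frac{C}{k+1},\qquad\text{where}\quad C=\frac{2}{(1-\gamma)^2}\Big(1+\frac1h\log\frac1\lambda\Big).
$$

Moreover, $C\le\tilde\mu/g$, where $g=\dfrac{2\kappa\tilde\mu^2(1-\gamma)^4\lambda}{4+\kappa^2}$ is the constant of [7].

**Theorem 2.3 (Linear Convergence).** Let $k_1=2C/\Delta$. For all $k\ge0$,

$$
\varepsilon_k\le\frac{1}{(1-\gamma)^2}\Big(1-\frac34h\Delta\Big)^{k-k_1}. \tag{2.3}
$$

Furthermore, for all $k\ge0$ and $\delta\in(0,1)$,

$$
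V^*(\mu)-V^k(\mu)\le\frac{1}{(1-\gamma)^2}(1-\rho)^{k-k_0}, \tag{2.4}
$$

where

$$
\rho=\frac{3\kappa^2(1-\gamma)^2\tilde\mu}{16}\,\Delta(1-\delta),\qquad
k_0=\frac{1}{g\tilde\mu\Delta}\min\Big\{\frac{3\delta\kappa}{20\gamma},\frac12\Big\}^{-1}<\infty .
$$

The minimum is read as $1/2$ when $\gamma=0$.

**Remark 2.1.** Inequality (2.4) is exactly [7, Theorem 2.3]. The bound (2.3) has a smaller contraction factor and a shorter initial phase, and it needs no parameter $\delta$.

## 3 Proofs

We use the following standard identity, together with three lemmas that are proved in Section 4.

**Lemma 3.1 (Performance difference lemma [3]).** For all policies $\pi,\pi'$ and every distribution $\nu$ on $\mathcal S$,

$$
V^{\pi'}(\nu)-V^{\pi}(\nu)=\frac1{1-\gamma}\sum_sd^{\pi'}_\nu(s)\sum_a\pi'(a|s)A^\pi(s,a).
$$

**Lemma 3.2 (One-step growth).** For all $k,s,a$, we have $\pi^k(a|s)>0$ and $V^{k+1}(s)\ge V^k(s)$. If $Q^k(s,a)-V^{k+1}(s)\ge t\ge0$, then

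$$
\pi^{k+1}(a|s)\ge e^{ht}\,\pi^k(a|s).
$$

In particular, every $\lambda_k$ is positive and the sequence $\varepsilon_k$ is nonincreasing.

**Lemma 3.3 (Multi-step bound).** If $0\le m\le n$ and $\gamma\varepsilon_m\le\varepsilon_n$, then

$$
\sum_{j=m}^{n}(\varepsilon_n-\gamma\varepsilon_j)\le1+\frac1h\log\frac1{\lambda_m}.
$$

**Lemma 3.4 (Local decay).** If $\varepsilon_k\le\Delta/2$, then $b_s^{k+1}\le(1-\frac34h\Delta)\,b_s^k$ for all $s$.

### 3.1 Proof of Theorem 2.1

Suppose that $\varepsilon:=\lim_k\varepsilon_k$ is positive. Since $\gamma<1$, we can fix $m$ with $\gamma\varepsilon_m<\varepsilon$. For every $n\ge m$, Lemma 3.3 gives

$$
(n-m+1)(\varepsilon-\gamma\varepsilon_m)\le1+\frac1h\log\frac1{\lambda_m},
$$

which fails for large $n$. Hence $\varepsilon=0$, and

$$
K:=\min\{k:\varepsilon_k\le\Delta/2\}
$$

is finite. By Lemma 3.4, $\lambda_k$ is nondecreasing for $k\ge K$. Thus $\lambda=\min_{k\le K}\lambda_k>0$. ∎

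### 3.2 Proof of Theorem 2.2

Fix $k$, and choose $n\in\{0,\dots,k\}$ to maximize $(n+1)\varepsilon_n$. It suffices to show that $(n+1)\varepsilon_n\le C$.

For $0\le j\le n$, put $x_j=\frac{j+1}{n+1}$. The choice of $n$ gives $\varepsilon_n\ge x_j\varepsilon_j$. Let $m$ be the first index with $x_m\ge\gamma$, which exists because $x_n=1$. For $m\le j\le n$,

$$
\varepsilon_n-\gamma\varepsilon_j\ge(x_j-\gamma)\varepsilon_j\ge(x_j-\gamma)\varepsilon_n\ge0 .
$$

The case $j=m$ is the hypothesis of Lemma 3.3. Writing $y_+=\max\{y,0\}$ and using $\lambda\le\lambda_m$, we get

$$
1+\frac1h\log\frac1\lambda\ \ge\ \varepsilon_n\sum_{j=0}^n(x_j-\gamma)_+\ \ge\ (n+1)\varepsilon_n\int_0^1(x-\gamma)_+\,dx\ =\ \frac{(1-\gamma)^2}{2}(n+1)\varepsilon_n .
$$

The second inequality compares the integral of a nondecreasing function with its right Riemann sum. This proves the rate.

To compare the constants, we use $y\le e^{y-1}$, then $e^{-u}\le1-u+u^2/2$ for $u=1-h\ge0$, and finally $h\le\kappa/2$:

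$$
2\Big(h+\log\frac1\lambda\Big)\le\frac{2e^{h-1}}{\lambda}\le\frac{1+h^2}{\lambda}\le\frac{4+\kappa^2}{4\lambda}.
$$

Dividing by $h(1-\gamma)^2$ gives $C\le\tilde\mu/g$. ∎

### 3.3 Proof of Theorem 2.3

Let $K$ be as in Section 3.1. If $K\ge1$, then $\Delta/2<\varepsilon_{K-1}\le C/K$. Hence $K\le k_1$ in all cases.

Put $q=1-\frac34h\Delta\in(0,1)$. We have $b_s^k\le q^{k-K}\le q^{k-k_1}$ for all $k$. The first inequality follows from Lemma 3.4 when $k\ge K$, and from $b_s^k\le1$ when $k<K$.

Apply Lemma 3.1 with $\pi'=\pi^k$, $\pi=\pi^*$ and $\nu$ a point mass. The advantage $A^{\pi^*}$ vanishes on optimal actions and is at least $-\frac1{1-\gamma}$ on the others. Therefore

$$
(1-\gamma)^2\varepsilon_k\le\max_sb_s^k\le\min\{1,\,q^{k-k_1}\}, \tag{3.1}
$$

which proves (2.3).

For (2.4), the definitions and the bound $C\le\tilde\mu/g$ give

$$
0<\rho=\frac{3\kappa}{8}(1-\delta)h\Delta<1-q,\qquad
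k_0\ge\frac{2}{g\tilde\mu\Delta}\ge\frac{k_1}{\tilde\mu^2}\ge k_1 .
$$

So $q^{k-k_1}\le(1-\rho)^{k-k_0}$ when $k\ge k_0$, and $1\le(1-\rho)^{k-k_0}$ when $k<k_0$. Since $V^*(\mu)-V^k(\mu)\le\varepsilon_k$, inequality (2.4) follows from (3.1). Finally, $k_0$ is finite because $\lambda>0$. ∎

## 4 Proofs of technical lemmas

### 4.1 Proof of Lemma 3.2

The policies stay positive because $w_a>0$. Fix $k$ and $s$, and let $\mathbb E$ denote the average over $a\sim\pi^k(\cdot|s)$. Jensen's inequality gives $N\ge\mathbb Ew_a=1$ and $N^3\le\mathbb Ew_a^3$. Hence

$$
1\le N\le\frac{\mathbb Ew_a^3}{N^2}=\sum_a\pi^{k+1}(a|s)w_a=1+\alpha\sum_a\pi^{k+1}(a|s)A^k(s,a).
$$

The last sum is therefore nonnegative at every state. By Lemma 3.1 and (1.1), with $\nu$ the point mass at $s$, it is at most $V^{k+1}(s)-V^k(s)$. Thus $V^{k+1}(s)\ge V^k(s)$, and

$$
1\le N\le1+\alpha\big(V^{k+1}(s)-V^k(s)\big). \tag{4.1}
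$$

Now suppose that $Q^k(s,a)-V^{k+1}(s)\ge t\ge0$. Then (4.1) gives

$$
w_a-N\ge\alpha\big(Q^k(s,a)-V^{k+1}(s)\big)\ge ht .
$$

Using $\log y\ge1-1/y$ and $0<w_a<2$, we conclude that

$$
\log\frac{\pi^{k+1}(a|s)}{\pi^k(a|s)}=2\log\frac{w_a}{N}\ge\frac{2(w_a-N)}{w_a}\ge ht . \qquad ∎
$$

### 4.2 Proof of Lemma 3.3

Choose $s$ with $V^*(s)-V^n(s)=\varepsilon_n$. For $a\in\mathcal A_s^*$ and $m\le j<n$, inequality (1.2) and the monotonicity of the values give

$$
Q^j(s,a)-V^{j+1}(s)\ \ge\ V^*(s)-\gamma\varepsilon_j-V^n(s)\ =\ \varepsilon_n-\gamma\varepsilon_j\ \ge\ \varepsilon_n-\gamma\varepsilon_m\ \ge\ 0 .
$$

Apply Lemma 3.2 with $t=\varepsilon_n-\gamma\varepsilon_j$ at each of these steps, and sum over $a\in\mathcal A_s^*$:

$$
1\ \ge\ 1-b_s^n\ \ge\ \lambda_m\exp\Big(h\sum_{j=m}^{n-1}(\varepsilon_n-\gamma\varepsilon_j)\Big).
$$

So the terms with $j<n$ sum to at most $\frac1h\log\frac1{\lambda_m}$. The term $j=n$ equals $(1-\gamma)\varepsilon_n\le1$. ∎

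### 4.3 Proof of Lemma 3.4

For $a\notin\mathcal A_s^*$, inequality (1.2) gives

$$
A^k(s,a)\le Q^*(s,a)-V^k(s)\le-\Delta+\varepsilon_k\le-\Delta/2 .
$$

Since $N\ge1$, it follows that $0<w_a/N\le1-h\Delta/2$. Since $h\Delta<1$, we also have $(1-h\Delta/2)^2\le1-\frac34h\Delta$. Summing (2.1) over $a\notin\mathcal A_s^*$ proves the lemma. ∎

## 5 Discussion

Apart from the comparison of constants with [7], the proofs use the effective step size only through the bounds $0<h\le\alpha<1-\gamma$. Theorem 2.1, the bound $\varepsilon_k\le C/(k+1)$ and inequality (2.3) therefore hold for the update (2.1) with any coefficients in such a range, however they depend on the state and the iteration. This includes the NPG-style variant with constant $\alpha$, for which one can take $h=\alpha$.

Two limitations of [7] remain. First, $\lambda$ is defined through the trajectory, although it now enters only logarithmically. It would be interesting to know whether the initial phase has a polynomial bound in terms of the problem data and $\pi^0$ alone. Second, for $\kappa\ge2$ the weights $w_a$ are no longer guaranteed to be positive by (2.2), and we make no claim in that range.
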